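\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\init}{s_{\mathrm{init}}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\idle}{\mathsf{idle}}

\title{Long-run Average Reward in Markov Decision Processes as Exact Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The weighted MEC quotient of Ashok et al.\ expresses the long-run average reward of a Markov decision process (MDP) as a reachability probability. To build it, one must first compute the average reward of every maximal end component (MEC). We ask whether this computation can be left out.
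(1)~It can. From the transition graph alone, we construct in polynomial time a reachability MDP whose value equals the optimal average reward exactly, for all probabilities and all rewards on that graph. Earlier direct reductions that preserve the value need a state that is recurrent under every strategy, and they depend on the probabilities.
(2)~Independence of the probabilities has a price. On an explicit graph with $n$ states, every construction of this kind has size $2^{\Omega(n)}$ or absorption time $2^{\Omega(n)}$, even when the optimal strategy has linear hitting times.
(3)~A construction that may read the probabilities can be both small and fast, provided that a single optimal strategy returns quickly to some state.
\end{abstract}

\section{Introduction}

Much of the analysis of \emph{Markov decision processes (MDPs)}~\cite{Put94} proceeds by reduction to reachability. For $\omega$-regular objectives, the reduction inspects only the graph: it forms a product with an automaton and marks the accepting end components~\cite{dA97}. It therefore applies equally when the probabilities are unknown, available only through samples, or given by parameters.

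\paragraph{Long-run average reward}
For the long-run average reward, Ashok, Chatterjee, Daca, K\v{r}et\'insk\'y and Meggendorfer~\cite{ACD17} introduced the \emph{weighted MEC quotient}. Each maximal end component (MEC) is collapsed and receives an action $\stay$, which reaches a target $s_+$ with probability equal to the normalized value of that MEC. This reduction is exact, but it takes the values of the MECs as input. They have to be computed by a separate algorithm, and again whenever a probability or a reward changes. If the MDP is strongly connected, this computation is the entire problem.

\paragraph{The question}
Can $\stay$ be replaced by a small gadget, assembled from copies of the MEC's own transitions, whose optimal probability of reaching $s_+$ is exactly the value of the MEC, whatever the probabilities and rewards are?

There are two obstacles. A run of the gadget is finite, yet it must retain no bias from its starting state. Moreover, a small gadget cannot store a strategy, so it cannot force the controller to choose consistently.

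\paragraph{Known reductions}
A discount factor close to $1$ preserves optimal strategies~\cite{ZP96,AM09,GP23}. However, the factor depends on the numbers in the input, and the discounted value only approximates the average reward. Exact reductions are known under recurrence assumptions. Ross~\cite{Ros68} requires a state that every action enters with positive probability. Akian and Gaubert~\cite{AG13}, and following them Feinberg and Huang~\cite{FH17}, require a state that is recurrent under every memoryless strategy. They rescale the MDP by worst-case hitting times of that state, which are computed from the probabilities. The assumption fails as soon as there are two disjoint end components, even inside a single MEC.

\paragraph{Our contribution}
We answer the question and determine what the answer costs. We call a gadget that depends only on the graph a \emph{scheme}.
\begin{itemize}
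\item \emph{An exact scheme of polynomial size.} Every MDP graph with $n$ states and $m$ transitions has an exact scheme with $O(n^4m^2)$ nodes (Theorem~\ref{th:main}). No recurrence or aperiodicity assumption is needed. In particular, average reward reduces exactly to reachability for parametric MDPs and for several reward functions at once (Corollary~\ref{cor:main}).
\item \emph{A lower bound.} On some graphs, every exact scheme is exponentially large or exponentially slow (Theorem~\ref{th:lower}). The exponent is optimal up to a logarithmic factor.
\item \emph{A fast reduction that reads the probabilities.} If \emph{one} optimal strategy of a strongly connected MDP returns to some state in expected time $T$, there is an exact reduction of size polynomial in $T$ and the input, with absorption time $O(T\log^2 n)$ (Theorem~\ref{th:budget}). The reductions of~\cite{AG13,FH17} need such a bound for \emph{all} strategies.
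\end{itemize}

\paragraph{Further related work.}
For Markov chains, our question concerns exact sampling from an unknown stationary distribution, which is possible by~\cite{AGT92,LW95,PW98}. Those algorithms involve no controller. We borrow from that area the idea of splitting off a regeneration event~\cite{Num78,MG98}. Our coins are finite-state Bernoulli factories~\cite{MP05}, and one of them is a variant of the two-coin algorithm~\cite{GLR17}. The invariant in our proofs, a potential divided by a scale, comes from the transformation of~\cite{AG13}. What we add is a way to choose the regeneration probability and the scale so that no strategy can exploit them. Graph-based reductions between weighted reachability problems are studied in~\cite{EPR23}. A framework for reductions that access an MDP only by sampling is given in~\cite{ABBJ21}.

The proofs of the three theorems are in the appendix.

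\section{Preliminaries}

\subsection{Markov decision processes}

An MDP $\M$ has a finite set $S$ of states, an initial state $\init$, and a finite set $A$ of actions, partitioned into non-empty sets $\Av(s)$, $s\in S$. Each action $a$ has a distribution $p_a$ over $S$ and a reward $r(a)$. We normalize rewards to $[0,1]$. A \emph{transition} is a pair $(a,t)$ with $p_a(t)>0$. The \emph{graph} of $\M$ consists of $S$, $\init$, $A$, $\Av$ and the set $E$ of transitions. We put $n=|S|$ and $m=|E|$, and write $\dist(s,t)$ for the length of a shortest path from $s$ to $t$.

Strategies may use history and randomization, and MD stands for memoryless deterministic. The \emph{value} $v(\M)$ is the supremum over all strategies of $\liminf_{N}\frac1N\mathbb{E}\sum_{i<N}r(a_i)$, starting from $\init$. Some MD strategy is optimal from all states simultaneously. In a strongly connected MDP, the value does not depend on the initial state~\cite[Chap.~8--9]{Put94}.

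\paragraph{End components}
An \emph{end component} is a set of states, each with a non-empty set of its actions, that is closed under these actions and strongly connected by them. The maximal ones, the MECs, depend only on the graph and are computable in polynomial time. The \emph{MEC quotient} merges each MEC into one state and drops the actions of the MEC. It has no end components~\cite{dA97}.

\begin{proposition}[{\cite[Thm.~2]{ACD17}}]\label{prop:quo}
In the MEC quotient of $\M$, give each collapsed MEC $M$ an action $\stay$ that leads to a sink $s_+$ with probability $v(M)$ and to a sink $s_-$ otherwise. Then the maximal probability of reaching $s_+$ is $v(\M)$.
\end{proposition}

\paragraph{Circulations}
A vector $x\in\mathbb{R}^A$, possibly with negative entries, is a \emph{circulation} if
\[
\sum_{a\in\Av(s)}x_a=\sum_{a\in A}x_a\,p_a(s)\qquad\text{for all }s\in S.
\]
For $h:S\to\mathbb{R}$ and $a\in\Av(s)$, let $\partial h(a)=h(s)-\sum_t p_a(t)h(t)$. Then $x$ is a circulation if and only if $x\cdot\partial h=0$ for all $h$.

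Let $F$ be the polytope of circulations that are probability distributions. For an MD strategy $\pi$ with a recurrent class $C$, let $x^{\pi,C}$ put the stationary probability of each $s\in C$ on the action $\pi(s)$.

\begin{lemma}\label{lem:circ}
The vector $x^{\pi,C}$ is the only element of $F$ supported on $\pi(C)$. If $\M$ is strongly connected, then $v(\M)=\max_{x\in F}x\cdot r$, and the maximum is attained at some $x^{\pi,C}$.
\end{lemma}

This is standard. The first claim is the uniqueness of the stationary distribution on $C$. Every $x\in F$ is stationary for a memoryless strategy, so $x\cdot r\le v(\M)$. Any recurrent class of an optimal MD strategy gives equality.

\subsection{Schemes}

\begin{definition}[Scheme]
A \emph{scheme} for a graph $G$ is a finite rooted directed graph with four kinds of nodes:
\begin{itemize}
\item at a \emph{choice node}, the controller selects a successor;
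\item a \emph{coin node} has two successors with fixed positive rational probabilities;
\item a \emph{sample node} is labelled by an action $a$ and has one outgoing edge for each transition $(a,t)$, taken with probability $p_a(t)$;
\item an \emph{output node} is labelled by an action $a$ and leads to $s_+$ with probability $r(a)$ and to $s_-$ otherwise.
\end{itemize}
Every MDP $\M$ with graph $G$ thus turns the scheme into a reachability MDP. The scheme is \emph{exact} if the maximal probability of reaching $s_+$ from the root is $v(\M)$ for every such $\M$. It is \emph{stopping} if every strategy reaches an output node almost surely.
\end{definition}

The \emph{output vector} $x\in[0,1]^A$ of a strategy lists the probability with which it outputs each action. The strategy reaches $s_+$ with probability $x\cdot r$. Its \emph{absorption time} is the expected number of steps until an output node is reached.

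\section{Reductions to Reachability}

\subsection{Naive schemes}

By Proposition~\ref{prop:quo}, it suffices to treat strongly connected graphs. By Lemma~\ref{lem:circ}, we then want a scheme whose output vectors all lie in $F$ and include every $x^{\pi,C}$. The two obvious attempts fail.

\begin{example}
Simulate the MDP and output the current action with a fixed probability $\lambda$ in each step. On a cycle of length two with rewards $1$ and $0$, this yields $1/(2-\lambda)$ rather than $1/2$.
\end{example}

\begin{example}
A Markov chain on two states can be sampled exactly as follows. Pick a state uniformly and sample its transition. If the state changes, output the action of the new state, and otherwise repeat. Now let $s$ have two actions. Action $a$ moves to $t$ with probability $0.1$ and has reward $0$, while $b$ moves to $t$ with probability $0.9$ and has reward $1$. The only action of $t$ moves to $s$ with probability $0.9$ and has reward $0$. The value is $0.5$. A controller who chooses $a$ for sampling and $b$ for the output obtains $0.9$.
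\end{example}

\subsection{The rewinding scheme}

Let the graph be strongly connected. The controller first names a reference state $z$. The MDP is then simulated from $z$ in blocks of $n$ steps, and each step of a block has the same probability of being output. On its own this would be discounting, which is biased towards $z$. We cancel the bias by occasionally \emph{rewinding} a block that ends in $z$ to the state where it began.

The cancellation is exact if a block is as likely to be rewound as to be stopped for an output. The probability of ending in $z$ depends on the strategy, so we use only a part of that event. The controller announces, step by step, a path to $z$. A flag remains set as long as the run follows the announcement. Additional coins lower the probability of keeping the flag to the same number $\delta$ in every step, whichever transition was announced.

\paragraph{Coins}
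Define
\[
\delta=\prod_{(a,t)\in E}p_a(t),\qquad \gamma=\delta^n,\qquad \mu_k=n+(n-k)\gamma,\qquad \rho_k=\frac{\gamma}{\mu_k}.
\]
A scheme does not know these numbers, but it can toss coins with the following success probabilities. To \emph{test} a transition $(a,t)$ means to sample $p_a$ and check that the result is $t$.
\begin{itemize}
\item For $\delta$, test all transitions. For $\delta/p_a(t)$, test all except $(a,t)$. For $\gamma$, toss the $\delta$-coin $n$ times. In each case all trials must succeed.
\item For $\rho_k$ with $k<n$, fail at once with probability $n/(2n-k)$. Otherwise toss the $\gamma$-coin. If it fails, start over. If it succeeds, report success with probability $1/(n-k)$ and failure otherwise. In one round, success and failure have probabilities $\gamma/(2n-k)$ and $(\mu_k-\gamma)/(2n-k)$, so the coin succeeds with probability $\rho_k$.
\end{itemize}
Each coin has $O(nm)$ nodes, contains no choices, and terminates almost surely.

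The scheme is shown in Algorithm~\ref{alg:rewind}. To pad an announced path to length $n$, we use a dummy action $\idle$, which loops on $z$ with probability $1$. It is available only when $f=1$, $s=z$ and $k\ge1$.

\begin{algorithm}[t]
\caption{\textsc{RewindingScheme}}\label{alg:rewind}
\begin{algorithmic}[1]
\State \textbf{choose} $z\in S$; $s\gets z$ \label{ln:root}
\Loop
  \State $b\gets s$; $f\gets1$ \Comment{Begin a block}
  \For{$k=0,\dots,n-1$}
    \State \textbf{choose} $a\in\Av(s)$, or $a=\idle$ if available \label{ln:step}
    \If{$f=1$} \textbf{choose} $t\in\supp(p_a)$ with $\dist(t,z)\le n-k-1$
    \EndIf
    \If{the $\rho_k$-coin succeeds}
      \State \textbf{output} $a$; if $a=\idle$, go to line~\ref{ln:root} instead
    \EndIf
    \State $s\gets$ a sample from $p_a$
    \If{$f=1$ and ($s\neq t$ or the $\delta/p_a(t)$-coin fails)} $f\gets0$
    \EndIf
  \EndFor
  \If{$f=1$} $s\gets b$ \Comment{Rewind} \label{ln:end}
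  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

For a general graph, we take the MEC quotient and let each $\stay$ action lead to the root of the rewinding scheme of its MEC.

\begin{theorem}\label{th:main}
For every MDP graph, this construction takes polynomial time and yields an exact, stopping scheme with $O(n^4m^2)$ nodes.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item A parametric MDP can be transformed in polynomial time into a parametric reachability MDP over the same parameters with the following property. Under every graph-preserving valuation with rewards in $[0,1]$, the maximal reachability probability of the latter equals the optimal average reward of the former.
\item The output vectors of the scheme are exactly the convex combinations of the expected long-run action frequencies of MD strategies of $\M$. Hence one reachability MDP represents all trade-offs between any number of expected average rewards.
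\end{enumerate}
\end{corollary}

\begin{remark}
Knowledge of the graph is necessary. Let a state with reward $1$ move to an absorbing state with reward $0$ with probability $q$, and loop otherwise. The value is $1$ for $q=0$ and $0$ for $q>0$. The maximal reachability probability of a scheme is a supremum of polynomials in $q$, hence lower semicontinuous. So no scheme covers both cases.
\end{remark}

\subsection{Small schemes are slow}

The rewinding scheme waits for events of probability about $\delta^n$. We now show that some exponential delay is unavoidable, even on easy instances.

\begin{definition}[Three ladders]
For $L\ge2$, the graph $G_L$ has the $n=3L$ states $(j,k)$, where $j\in\mathbb{Z}_3$ is the \emph{ladder} and $k\in\{1,\dots,L\}$ is the \emph{rung}. Every state has two actions. Each of them either \emph{falls} to $(j,1)$ or \emph{advances}, to $(j,k+1)$ if $k<L$ and to $(j+1,1)$ if $k=L$.

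Let $\theta=1-1/L$. For an MD strategy $\pi\in\{0,1\}^n$, the MDP $\M_\pi$ on $G_L$ is defined as follows. The actions of $\pi$ advance with probability $\theta$ and have reward $1$. The other actions advance with probability $\theta/2$ and have reward $0$.
\end{definition}

In $\M_\pi$, all transition probabilities are at least $1/n$, the value is $1$, and $\pi$ is optimal. Under $\pi$, the expected time to leave a ladder is at most $\sum_{i=1}^L\theta^{-i}\le4L$. All expected hitting and return times are therefore at most $16L\le6n$.

\begin{theorem}\label{th:lower}
Consider an exact scheme for $G_L$, stopping or not, with fewer than $\frac13 2^{n/36}$ nodes. Then there is a $\pi$ such that, on $\M_\pi$, every optimal strategy of the scheme has absorption time at least $2^{n/36}/(6n)$.
\end{theorem}

The reason is that a small scheme must use the same node for many strategies $\pi$. At such a node the controller can switch from one of them to another, and the output must still be a circulation. This limits how much one step can reveal about the eventual output.

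\begin{remark}\label{rem:tight}
The exponent is optimal up to a factor $O(\log n)$. The proof of Theorem~\ref{th:main} works for any $\delta>0$ for which coins for $\delta$ and for all $\delta/p_a(t)$ exist. Consider the routine that picks a uniformly random transition, returns it if all the other transitions pass a test, and otherwise repeats. It returns $(a,t)$ with probability $\delta/p_a(t)$, where now $1/\delta=\sum_{(a,t)\in E}1/p_a(t)$. One further test gives a $\delta$-coin, and the resulting scheme still has polynomial size. On $\M_\pi$ we have $m=4n$ and $\delta\ge1/(4n^2)$. In expectation, the routine takes at most $n^{4n}$ rounds, a block calls it $O(n^2)$ times, and there are at most $1/\rho_0\le2n\delta^{-n}$ blocks. So the absorption time is $2^{O(n\log n)}$.
\end{remark}

\subsection{Reading the probabilities}

The obstacle in Theorem~\ref{th:lower} disappears if the construction may depend on the probabilities. We let the controller supply the hitting times used in the transformation of~\cite{AG13}, one state at a time, and we check only that consecutive values are consistent.

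Call a pair $(\pi,C)$ \emph{$T$-returning} if there is a $z\in C$ such that, under $\pi$ and from every state of $C$, the expected time until the next visit to $z$ is at most $T$.

\begin{theorem}\label{th:budget}
Let $\M$ be strongly connected, and let $\ell\ge1$ be the least integer such that every action has at most $2^\ell$ successors. Let $T$ be an integer for which a $T$-returning pair exists, and put $K=2\ell(T+1)$. In time polynomial in $T$ and the size of $\M$, and without reading the rewards, one can construct an MDP with output nodes and $O(nmK)$ states such that
\begin{enumerate}
\item every strategy has absorption time at most $(\ell+1)K$ from every state, and its output vector from the root lies in $F$;
\item $x^{\pi,C}$ is an output vector for every $T$-returning pair $(\pi,C)$.
\end{enumerate}
Hence the maximal probability of reaching $s_+$ is at most $v(\M)$, with equality if some optimal pair is $T$-returning.
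\end{theorem}

By Markov's inequality, $O(\ell K\log(1/\varepsilon))$ rounds of reachability value iteration approximate this probability within $\varepsilon$. For the MDPs $\M_\pi$ above, Theorem~\ref{th:budget} gives polynomial size and absorption time $O(n)$.

\section{Conclusion}

The weighted MEC quotient can be built without solving any MEC: long-run average reward reduces to reachability exactly, in polynomial time, and on the basis of the graph alone. Such a reduction cannot always be both small and fast. This becomes possible when it may read the probabilities and one optimal strategy returns quickly. These results are structural, and we make no claim about practical running times. Two questions remain open. One is the least possible size of an exact scheme. The other is whether exact schemes of polynomial size exist for stochastic mean-payoff games, where an opponent can avoid the reference state.

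\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:main}}

Assume first that the graph is strongly connected, and fix any probabilities on it. A \emph{position} is a tuple $(z,b,s,k,f)$ of values of the variables just before line~\ref{ln:step} (for $k<n$) or line~\ref{ln:end} (for $k=n$).

\paragraph{The scheme is well defined and stopping.}
Every reachable position with $f=1$ satisfies $\dist(s,z)\le n-k$. For $k=0$ this holds because all distances are at most $n-1$. Afterwards it is enforced by the condition on $t$. In particular, $k=n$ and $f=1$ imply $s=z$.

A legal choice always exists. If $f=0$ or $k=0$, any action and any of its successors will do. Otherwise, take the first transition of a shortest path to $z$ if $s\ne z$, and $\idle$ if $s=z$.

Each block ends almost surely. Its first action is not $\idle$, so it produces an output with probability at least $\rho_0>0$. Hence the scheme is stopping.

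There are $O(n^3m)$ combinations of a position and a choice, and each is followed by $O(nm)$ nodes. This gives $O(n^4m^2)$ nodes, which can be listed in polynomial time.

\paragraph{Every output vector lies in $F$.}
Fix $h:S\to\mathbb{R}$ and write $H_z(s)=h(s)-h(z)$. Assign the number $y=0$ to the root and $y=\partial h(a)$ to the output $a$. For positions, let
\[
y(z,b,s,k,f)=\frac{\gamma}{\mu_k}\Bigl(H_z(s)+f\,\delta^{\,n-k}H_z(b)\Bigr).
\]
We show that, under every choice, $y$ is preserved in expectation from the root or a position to the next position, root or output.

Since $\mu_0=n(1+\gamma)$ and $\delta^n=\gamma$, the beginning of a block satisfies
\begin{equation}\label{eq:start}
y(z,s,s,0,1)=\frac{\gamma}{n}H_z(s).
\end{equation}
The root leads to $(z,z,z,0,1)$, where $y=0$.

At the end of a block we have $\mu_n=n$. If $f=0$, then $y=\frac\gamma nH_z(s)$ and the next block begins in $s$. If $f=1$, then $s=z$, so $y=\frac\gamma nH_z(b)$, and the next block begins in $b$. Both cases agree with~\eqref{eq:start}.

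Now let $k<n$ and let $a$ be the chosen action. We set $\partial h(\idle)=0$, which matches both the formula for a self-loop and the number assigned to the root. With probability $\rho_k=\gamma/\mu_k$, the next value of $y$ is $\partial h(a)$. With probability $1-\rho_k=\mu_{k+1}/\mu_k$, the block continues. In that case the next state has distribution $p_a$, and a set flag is kept with probability $p_a(t)\cdot\delta/p_a(t)=\delta$. So the expected next value is
\[
\frac{\gamma}{\mu_k}\Bigl(\partial h(a)+\sum_{s'}p_a(s')H_z(s')+f\,\delta\cdot\delta^{\,n-k-1}H_z(b)\Bigr)=y(z,b,s,k,f).
\]

Thus $y$ is a bounded martingale under every strategy, and it reaches an output almost surely. The output vector $x$ is therefore a distribution with $x\cdot\partial h=0$. As $h$ was arbitrary, $x\in F$.

\paragraph{Every $x^{\pi,C}$ is an output vector.}
Let $\dist_\pi$ be the distance within $C$ along transitions of $\pi$, so that $\dist\le\dist_\pi\le n-1$ on $C$. Fix $z\in C$ and choose it at every visit to the root. In positions with $k<n$, play as follows.
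\begin{itemize}
\item If $f=0$, choose $\pi(s)$.
\item If $f=1$ and $k=0$, choose $\pi(s)$ and any of its successors.
\item If $f=1$, $k\ge1$ and $s\neq z$, choose $\pi(s)$ and a successor $t$ with $\dist_\pi(t,z)=\dist_\pi(s,z)-1$.
\item If $f=1$, $k\ge1$ and $s=z$, choose $\idle$.
\end{itemize}
The variables $b$ and $s$ stay in $C$, and $f=1$ implies $\dist_\pi(s,z)\le n-k$. Hence all these choices are legal. The output vector lies in $F$ and is supported on $\pi(C)$, so it equals $x^{\pi,C}$ by Lemma~\ref{lem:circ}. By the same lemma, the scheme is exact.

\paragraph{General graphs.}
The MEC quotient is represented by one choice node per state and one sample node per action. It has no end components, so every strategy almost surely takes a $\stay$ action and then almost surely stops. The scheme of a MEC $M$ never leads back to the quotient, and the maximal probability of reaching $s_+$ from its root is $v(M)$. Exactness follows from Proposition~\ref{prop:quo}. Since the MECs are disjoint, the total size is $O(n^4m^2)$. \qed

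\paragraph{The corollary.}
For the first claim, insert the parametric expressions at the sample and output nodes. For the second, both sets are polytopes of probability distributions on $A$; for the output vectors see~\cite{EKVY08}. By exactness, they have the same maximum of $x\cdot r$ for all $r\in[0,1]^A$. Shifting and scaling extends this to all $r\in\mathbb{R}^A$, so the polytopes coincide. \qed

\section{Proof of Theorem~\ref{th:lower}}

Put $d=L/12=n/36$. For a node $u$, let $\Pi_u$ be the set of those $\pi\in\{0,1\}^n$ for which some strategy started in $u$ almost surely outputs an action of $\pi$. Almost-sure reachability depends only on the graph, so $\Pi_u$ does not depend on the probabilities.

For $\pi\in\Pi_u$, call the state $(j,k)$ \emph{free for $(u,\pi)$} if some $\pi'\in\Pi_u$ differs from $\pi$ only in ladder $j$, and there in at least $d$ rungs, the highest of which is $k$.

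\begin{lemma}\label{lem:count}
There is a $\pi$ such that, for every node $u$ with $\pi\in\Pi_u$, each ladder has more than $L/2$ states that are free for $(u,\pi)$.
\end{lemma}

\begin{proof}
Fix a node $u$, a ladder $j$, and the $2L$ bits outside ladder $j$. Let $B$ be the set of $\pi\in\Pi_u$ that have these bits and at most $L/2$ free states in ladder $j$. Let $B'\subseteq B$ be a maximal subset with pairwise Hamming distances at least $d$. The binary entropy of $1/12$ is less than $5/12$, so maximality gives
\[
|B|\le|B'|\sum_{i\le L/12}\binom Li\le|B'|\cdot2^{5L/12}.
\]
Arrange $B'$ in a binary prefix tree, reading the bits of ladder $j$ from rung $L$ down to rung $1$. If the path of $\pi$ branches at rung $k$, then $(j,k)$ is free for $(u,\pi)$. So every path branches at most $L/2$ times, which implies $|B'|\le2^{L/2}$. Hence $|B|\le2^{L-d}$.

Summing over the nodes, the three ladders and the outside bits, fewer than $\frac132^d\cdot3\cdot2^{2L}\cdot2^{L-d}=2^n$ strategies are excluded. \qed
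\end{proof}

Fix this $\pi$ and work in $\M_\pi$. The chain of $\pi$ is irreducible, with stationary distribution
\begin{equation}\label{eq:xi}
\xi(j,k)=\frac{\theta^{k-1}}{3\sum_{i=0}^{L-1}\theta^i}\ \ge\ \frac{\theta^{L-1}}{3L}\ \ge\ \frac1{3n}.
\end{equation}

Any strategy of the scheme that stops almost surely has its output vector $x$ in $F$. Indeed, exactness and Lemma~\ref{lem:circ} give $x\cdot r\le\max_{x'\in F}x'\cdot r$ for all $r\in[0,1]^A$. Since $x$ is a distribution, this extends to all $r\in\mathbb{R}^A$, and $F$ is closed and convex.

The optimal strategies on $\M_\pi$ are those that almost surely output an action of $\pi$. Minimizing the absorption time among them is a stochastic shortest path problem with unit costs, so the minimum is attained by an MD strategy $\sigma$~\cite{BT91}. Let $R$ be the set of nodes reachable from the root under $\sigma$. Then $\pi\in\Pi_u$ for all $u\in R$. Let $\alpha_u(s)$ be the probability that $\sigma$ outputs $\pi(s)$ when started in $u$, and put
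\[
\varphi(u)=\min_{s\in S}\frac{\alpha_u(s)}{\xi(s)}.
\]
At the root, $\alpha_u=\xi$ by Lemma~\ref{lem:circ}, so $\varphi=1$. At an output node, $\varphi=0$.

\begin{lemma}\label{lem:flat}
Let $u\in R$ and let the minimum defining $\varphi(u)$ be attained at $(j^*,k^*)$. If $j\ne j^*$ and $(j,k)$ is free for $(u,\pi)$, then
\[
\frac{\alpha_u(j,k)}{\xi(j,k)}\le\varphi(u)+6n\,2^{-d}.
\]
\end{lemma}

\begin{proof}
Let $\pi'$ witness that $(j,k)$ is free, and let $D$ be the set of rungs where it differs from $\pi$. Thus $|D|\ge d$ and $\max D=k$. Take a strategy from $u$ that almost surely outputs an action of $\pi'$. Let $\beta(s)$ be its probability of outputting $\pi'(s)$, still in $\M_\pi$.

Compare $\sigma$ with the strategy that follows $\sigma$ until the first visit to $u$ and then switches to this one. Both stop almost surely, so both output vectors lie in $F$. Their difference is a positive multiple of $\alpha_u-\beta$, where $\alpha_u$ is placed on the actions of $\pi$ and $\beta$ on those of $\pi'$. So $\alpha_u-\beta$ is a circulation.

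Let $\alpha=\alpha_u-\varphi(u)\,\xi$. Then $\alpha\ge0$ and $\alpha(j^*,k^*)=0$, and $\alpha-\beta$ is again a circulation. Its total flow through a state $s$ is $w(s)=\alpha(s)-\beta(s)\ge-1$. Its flow along the advancing transitions out of $s$ is
\[
\adv(s)=\begin{cases}
\theta\,w(s)&\text{if }\pi(s)=\pi'(s),\\[2pt]
\theta\alpha(s)-\frac\theta2\beta(s)=\frac\theta2\bigl(w(s)+\alpha(s)\bigr)&\text{otherwise.}
\end{cases}
\]
Conservation at single states gives $w(j',i+1)=\adv(j',i)$ for every ladder $j'$ and $i<L$. Conservation summed over each ladder shows that $\adv(j',L)$ is the same number $c$ for all three ladders.

In ladder $j^*$, the strategies $\pi$ and $\pi'$ agree. Therefore
\[
c=\theta^{L-k^*+1}\,w(j^*,k^*)\le0.
\]
In ladder $j$, we unroll the recurrence and drop the non-negative terms $\alpha(j,i)$ with $i\ne k$. This gives
\[
c\ \ge\ \theta^L2^{-|D|}\,w(j,1)+\tfrac12\,\theta^{L-k+1}\alpha(j,k).
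\]
Together, $\alpha(j,k)\le2^{1-d}$. The claim follows by dividing by $\xi(j,k)$ and using~\eqref{eq:xi}. \qed
\end{proof}

Under $\sigma$, a node $u\in R$ that is not an output has at most two successors $u',u''\in R$, because every action of $G_L$ has two successors. We have $\alpha_u=q\alpha_{u'}+(1-q)\alpha_{u''}$, where $q$ and $1-q$ are the transition probabilities and possibly $u'=u''$. Fix one minimizing state for each of $\varphi(u')$ and $\varphi(u'')$, and choose a ladder containing neither. By Lemma~\ref{lem:count}, this ladder has a state $s$ that is free for both $(u',\pi)$ and $(u'',\pi)$. By Lemma~\ref{lem:flat},
\[
\varphi(u)\le\frac{\alpha_u(s)}{\xi(s)}\le q\,\varphi(u')+(1-q)\,\varphi(u'')+6n\,2^{-d}.
\]
So each step lowers $\varphi$ by at most $6n\,2^{-d}$ in expectation. Since $\varphi$ is bounded, starts at $1$ and almost surely ends at $0$, the absorption time of $\sigma$ is at least $2^d/(6n)$. \qed

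\section{Proof of Theorem~\ref{th:budget}}

\paragraph{Construction.}
Replace each action with more than two successors by a binary tree of depth at most $\ell$ that carries the conditional probabilities. The first branching is the original action. Every other branching is a new \emph{auxiliary} state with a single \emph{silent} action. The resulting binary MDP has $O(m)$ states, and from now on $p_a$ denotes its distributions. Put $c_a=1$ for original actions and $c_a=0$ for silent ones.

The new MDP has a root, the output nodes, and the states $(z,s,\mu)$. Here $z\in S$, $s$ is a state of the binary MDP, and $\mu\in\{1,\dots,K\}$. At the root, the controller chooses $z$ and moves to $(z,z,K)$. In $(z,s,\mu)$, it chooses an action $a$ of $s$ and a number $\mu_t\in\{1,\dots,K\}$ for each successor $t\ne z$ of $a$, subject to
\begin{equation}\label{eq:budget}
c_a+\sum_{t\ne z}p_a(t)\,\mu_t\le\mu.
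\end{equation}
Then $a$ is output with probability $c_a/\mu$, and each $(z,t,\mu_t)$ is entered with probability $p_a(t)\mu_t/\mu$. The remaining probability leads to the root. There are at most $K^2$ choices for each action in each state, so the construction takes polynomial time. Finally, we repeatedly delete states $(z,s,\mu)$ that have no choice, and choices that can lead to a deleted state.

\paragraph{Second claim.}
Let $(\pi,C)$ be $T$-returning, with state $z$. Consider the states of $C$ and the auxiliary states of the actions in $\pi(C)$. For each of them, let $\tau(s)$ be the expected time until the next visit to $z$ in the binary MDP under $\pi$. Then $\tau(s)\le\ell(T+1)=K/2$.

Let the controller choose $z$ at the root, follow $\pi$, and always choose $\mu_t=\lceil2\tau(t)\rceil$. Every state $(z,s,\mu)$ that is reached satisfies $\mu\ge2\tau(s)$. Condition~\eqref{eq:budget} holds there because
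\[
c_a+\sum_{t\ne z}p_a(t)\lceil2\tau(t)\rceil\le2+2\sum_{t\ne z}p_a(t)\,\tau(t)=2\tau(s).
\]
These states and choices therefore survive the deletion. In particular, the root keeps a choice. The output vector is supported on $\pi(C)$. By the first claim, proved next, it lies in $F$, so it equals $x^{\pi,C}$.

\paragraph{First claim.}
Each use of an original action produces an output with probability at least $1/K$. Before the first such use, and between two consecutive ones, there are at most $\ell-1$ silent steps and one step at the root. So the absorption time is at most $(\ell+1)K$.

Fix $h:S\to\mathbb{R}$ and extend it to the auxiliary states by averaging over successors. This leaves $\partial h$ unchanged on original actions and makes it zero on silent ones. Assign $0$ to the root, $\partial h(a)$ to the output $a$, and $(h(s)-h(z))/\mu$ to the state $(z,s,\mu)$. The step from the root preserves this number. After a step from $(z,s,\mu)$, its expectation is
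\[
\frac1\mu\Bigl(c_a\,\partial h(a)+\sum_{t\ne z}p_a(t)\bigl(h(t)-h(z)\bigr)\Bigr)=\frac{h(s)-h(z)}{\mu}.
\]
We again obtain a bounded martingale, so every output vector $x$ satisfies $x\cdot\partial h=0$ for all $h$ and lies in $F$. The statement about the value follows from Lemma~\ref{lem:circ}. \qed

\end{document}
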